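# When is model predictive control exactly optimal? A converse to certainty equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Model predictive control (MPC) replaces random variables by their conditional means. Simon and Theil showed that this loses nothing in linear-quadratic problems. We characterize all finite-horizon problems in which it loses nothing on any finite scenario tree. The noise ranges over an open convex set, and the decision sets and the reward are arbitrary. Apart from wasteful decisions, each period must amount to choosing an affine contract on the future noise from a menu that earlier decisions cannot change. For bounded rewards the characterization is stable on a smaller noise set, with a dimension-free square-root error whose exponent is sharp.

We then obtain explicit converses for two discounted models with independent, identically distributed noise. In convex inventory problems with a compact, connected set of inventories and unrestricted prices, either the mean determines the optimal policy or no finite number of moments does. In controllable, invertible linear systems with separable convex costs, under regularity and polynomial growth conditions, MPC agrees with sample average approximation on all samples of one size $N\ge2$ only if the costs are quadratic.

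## 1 Introduction

A multistage stochastic optimization problem asks for a policy, and computing one is usually expensive. Sample average approximation (SAA) replaces the distribution of the noise by an empirical distribution, but still leaves a stochastic dynamic program to solve. Model predictive control (MPC) goes further. In each period it replaces the future noise by its mean, solves a deterministic problem, and implements the first decision.

Keehan, Philpott and Anderson [8, 9] compare the two methods on the problem of selling inventory at random prices. They show that MPC can be better out of sample, and they interpret it as distributionally robust optimization with a first-moment ambiguity set. They also recall that the methods coincide under *certainty equivalence*, which Simon [14] and Theil [15] established for linear dynamics and quadratic costs. That theorem gives a sufficient condition. It does not say how large the class of problems is in which the mean is all that one needs to know. This leads to the question:

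> For which problems is MPC optimal whatever the distribution of the noise?

For a single decision the answer comes from the theory of forecasting. The losses for which the mean is always an optimal forecast are the Bregman divergences, as shown by Savage [13] and in greater generality in [2, 7]. Work on the dynamic problem has mostly addressed other questions. Bar-Shalom and Tse [3] keep the costs quadratic and study the observation structure. Chuang, Danielson and Borrelli [6] find states at which MPC is optimal in constrained quadratic problems. Anand, Kordabad, Zanon and Gros [1] give necessary and sufficient conditions on the prediction model for a given stochastic system. For smooth problems and small noise, MPC is known to be nearly optimal [10, 11]. We are not aware of an earlier description of the multistage problems in which it is optimal for all distributions.

Our main result, Theorem 5, gives such a description without convexity, continuity or linearity assumptions on the problem. Certainty equivalence holds exactly when the problem is a sequence of separate one-period problems in disguise. In each of them the decision maker chooses a payoff that is affine in the future noise. In the linear-quadratic case the disguise is a Cholesky factorization. The proof combines a version of Savage's argument with the method of turning martingale inequalities into pathwise ones (see [4]).

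Theorem 5 tests MPC on all finite scenario trees, including those with dependent noise and advance information. The noise in [8] is independent and identically distributed, which gives far fewer tests. We show by separate arguments that in two standard models these tests are still enough.

Section 2 formulates the general problem. Section 3 proves the characterization, and Section 4 proves that it is stable. Section 5 treats a multi-product extension of the inventory problem of [8]. Section 6 proves a converse to the linear-quadratic theorem for linear systems.

## 2 A general stochastic control problem

In periods $t=1,\dots,T$ we choose decisions $a_t$ from arbitrary nonempty sets $A_t$. The noise is
$$\xi=(\xi_1,\dots,\xi_{T+1})\in\Xi=\Xi_1\times\dots\times\Xi_{T+1},$$
where each $\Xi_t$ is a nonempty open convex subset of a Euclidean space, possibly of dimension zero. The block $\xi_t$ is known when $a_t$ is chosen. The total reward is an arbitrary real number $R(a,\xi)$, where $a=(a_1,\dots,a_T)$. We write $a_{\le t}=(a_1,\dots,a_t)$.

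State equations and constraints can be absorbed into $R$ by letting $a_t$ specify a feasible control for each possible state. This requires only that a feasible control always exists.

A *scenario tree* consists of a finite probability space, a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{T+1}$, and a random $\xi\in\Xi$ with each $\xi_t$ being $\mathcal F_t$-measurable. Its nodes are the atoms of the filtration, and all have positive probability. A policy is an adapted sequence of decisions, and it is optimal if it maximizes $\mathbb E[R(a,\xi)]$. The *forecast* in period $t$ is
$$m_t=\mathbb E[\xi\mid\mathcal F_t].$$

A *$t$-slice* is a subset of $\Xi$ obtained by fixing the first $t$ blocks. A function is *$t$-affine*, *$t$-convex* or *$t$-concave* if it has that property on every $t$-slice. A *forecast path* is a sequence $m=(m_1,\dots,m_{T+1})$ in $\Xi$ with each $m_{t+1}$ in the $t$-slice of $m_t$. We always write $\xi=m_{T+1}$.

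**Definition 1.** A *mean-based rule* $\alpha$ sets $a_t=\alpha_t(m_1,\dots,m_t)$, with the same functions $\alpha_t$ on every tree. It is an *MPC rule* if $a_t$ is always the first component of a maximizer of $R(a,m_t)$ over $(a_t,\dots,a_T)$. The problem is *certainty equivalent* if some mean-based rule is optimal on every scenario tree.

Given $\alpha$, let $S(m)$ be the reward that it earns along the forecast path $m$.

For a $t$-slice $Z$, let $\mathcal Q(Z)$ be the set of finitely supported martingale laws of continuations $(m_{t+1},\dots,m_{T+1})$ of a forecast path, with $m_{t+1}\in Z$. This set is convex, because the martingale conditions are linear in the law. Write $\bar Q=\mathbb E_Q[m_{t+1}]$, and let $\delta_z$ denote the continuation that stays at $z$.

**Lemma 2.** *Let $m_1,\dots,m_t$ begin a forecast path, and let $Q$ be a continuation law with mean $m_t$. Then some tree has a node with this forecast history and this continuation law. Consequently, a mean-based rule that is optimal on every tree is an MPC rule.*

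*Proof.* For $s<t$, let the forecast move from $m_s$ to $m_{s+1}$ with probability $\eta$. Otherwise let it move to $m_s-\eta(m_{s+1}-m_s)/(1-\eta)$ and stay there. Slices are relatively open, so this is possible for small $\eta>0$. Attach $Q$ at the end of the main branch.

An optimal policy is conditionally optimal at every node. Taking $Q=\delta_{m_t}$ gives the second statement. ∎

It helps to see the Simon–Theil theorem in this notation. Let
$$R(a,\xi)=H(\xi)+a^\top M\xi-\tfrac12a^\top Ka,$$
with $K$ positive definite. Factor $K=\Lambda^\top\Lambda$ with $\Lambda$ block lower triangular, and put $b=\Lambda a$. Then
$$R(a,\xi)=H(\xi)+\sum_{t=1}^T\Big(\langle b_t,(\Lambda^{-\top}M\xi)_t\rangle-\tfrac12|b_t|^2\Big).$$
The vector $b_t$ is fixed in period $t$, and it can be given any value whatever was decided earlier. Each term is affine in $\xi$, so it is best to choose $b_t$ as though $\xi$ were $m_t$. We now show that certainty equivalence always arises in this way.

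## 3 Characterizing certainty equivalence

### 3.1 The effect of changing one forecast

Fix a mean-based rule, a history $m_1,\dots,m_{t-1}$, and a $t$-slice $Z$ in which that history can be continued. For $y\in Z$ and $Q\in\mathcal Q(Z)$, define
$$\phi_y(Q)=\mathbb E_Q\big[S(m_1,\dots,m_{t-1},y,m_{t+1},\dots,m_{T+1})\big].$$
This is affine in $Q$. It is the value of the feasible policy that gives the rule the forecast $y$ in period $t$ and the correct forecasts afterwards. By Lemma 2, if the rule is within $\varepsilon$ of being conditionally optimal at every node of every tree, then
$$\phi_y(Q)\le\phi_{\bar Q}(Q)+\varepsilon\qquad\text{for all }y\in Z,\ Q\in\mathcal Q(Z).\tag{1}$$

The next lemma says that the value of future uncertainty cannot depend on the forecast that is used. Part (a) is a form of Savage's characterization [13, 7].

**Lemma 3.** *Assume (1). Let $Q\in\mathcal Q(Z)$ have mean $z$, and put $b(y)=\phi_y(Q)-\phi_y(\delta_z)$.*

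*(a) If $\varepsilon=0$, then $b$ is constant on $Z$.*

*(b) Suppose that $0\le R\le1$ and $0<\varepsilon\le1$. If $y_i\in Z$ and $2y_i-z\in Z$ for $i=0,1$, then $|b(y_1)-b(y_0)|\le10\sqrt\varepsilon$.*

*Proof.* Given $y_0,y_1\in Z$, choose $\eta\in(0,1)$ such that both points $z_i=(y_i-\eta z)/(1-\eta)$ lie in $Z$. For $s\in[0,1]$, put $y_s=(1-s)y_0+sy_1$ and $N_s=(1-s)\delta_{z_0}+s\delta_{z_1}$. The laws
$$Q_s=\eta Q+(1-\eta)N_s,\qquad Q'_s=\eta\delta_z+(1-\eta)N_s$$
both have mean $y_s$. With $g(y)=\phi_y(\delta_{z_1})-\phi_y(\delta_{z_0})$, we have
$$\phi_y(Q_s)-\phi_y(Q'_r)=\eta b(y)+(1-\eta)(s-r)g(y).$$
Apply (1) to $(y_r,Q_s)$ and to $(y_s,Q'_r)$, and add. This gives
$$\eta\big(b(y_r)-b(y_s)\big)\le(1-\eta)(s-r)\big(g(y_s)-g(y_r)\big)+2\varepsilon.$$
The right side is symmetric in $r$ and $s$, so it bounds the absolute value of the left side. Summing over consecutive points of $\{0,1/n,\dots,1\}$ yields
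$$\eta\,|b(y_1)-b(y_0)|\le\frac{1-\eta}{n}\big(g(y_1)-g(y_0)\big)+2n\varepsilon.$$

For (a), let $n\to\infty$. For (b), take $\eta=1/2$ and use $|g|\le1$ to obtain $|b(y_1)-b(y_0)|\le2/n+4n\varepsilon$. Then take $n=\lceil\varepsilon^{-1/2}\rceil$. ∎

### 3.2 From expected values to contracts

We also need to turn a bound on expected rewards into a bound on the reward itself.

**Lemma 4.** *Let $H,G_1,\dots,G_T$ be real functions on $\Xi$, with $G_t$ being $t$-convex. Suppose that every policy on every tree satisfies*
$$\mathbb E[R(a,\xi)]\le\mathbb E\Big[H(\xi)+\sum_{t=1}^TG_t(m_t)\Big].\tag{2}$$
*Then there are $t$-affine functions $L_t(a_{\le t};\cdot)$ such that, for all $a$ and all $z\in\Xi$,*
$$L_t(a_{\le t};z)\le G_t(z),\qquad t=1,\dots,T,\tag{3}$$
$$R(a,z)\le H(z)+\sum_{t=1}^TL_t(a_{\le t};z).\tag{4}$$

*Proof.* Let $U_t(a_{\le t};z)$ be the supremum of
$$\mathbb E\Big[R(a,\xi)-H(\xi)-\sum_{s>t}G_s(m_s)\Big]$$
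over all subtrees rooted at a period-$t$ node with forecast $z$, and over all policies for the later periods. This takes values in $(-\infty,\infty]$.

Two such subtrees whose forecasts lie in the same $t$-slice can be joined at their roots, with the probabilities of their children scaled by $\lambda$ and $1-\lambda$. Hence $U_t$ is $t$-concave. A root with a single child gives
$$U_{t+1}(a_{\le t+1};z)-G_{t+1}(z)\le U_t(a_{\le t};z),\qquad R(a,z)-H(z)\le U_T(a;z).\tag{5}$$
Moreover, (2) gives $U_1(a_1;z)\le G_1(z)$.

Suppose that $L_1,\dots,L_{t-1}$ have been chosen with $U_t-\sum_{s<t}L_s\le G_t$. On each $t$-slice the left side is finite and concave, and the right side is finite and convex. The slice is relatively open, so the separation theorem gives an affine function between them. This defines $L_t(a_{\le t};\cdot)$, with
$$U_t\le\sum_{s\le t}L_s,\qquad L_t\le G_t.$$
The first inequality in (5) continues the induction, and the second gives (4). ∎

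**Theorem 5.** *A mean-based rule $\alpha$ is optimal on every scenario tree if and only if there are a function $H$, $t$-convex functions $G_t$, and $t$-affine functions $L_t(a_{\le t};\cdot)$ such that:*

*(i) inequalities (3) and (4) hold for all $a$ and $z$;*

*(ii) along every forecast path, the decisions of $\alpha$ give equality in (3) at $z=m_t$ and in (4) at $z=\xi$.*

*In that case $\alpha$ is an MPC rule, and the optimal value on every tree is the right side of (2).*

Think of $L_t$ as a contract signed in period $t$ that pays an affine function of the future noise. The menu consists of the affine minorants of $G_t$. It may depend on past noise, but not on past decisions. Condition (i) says that no plan earns more than some sequence of contracts. Condition (ii) says that the contract which is best for the current forecast can always be obtained without waste.

*Proof.* Suppose that (i) holds. For any policy, $\mathbb E[L_t(a_{\le t};\xi)\mid\mathcal F_t]=L_t(a_{\le t};m_t)$. The right side of (2) minus the left side therefore equals
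$$\mathbb E\Big[H(\xi)+\sum_tL_t(a_{\le t};\xi)-R(a,\xi)\Big]+\sum_t\mathbb E\big[G_t(m_t)-L_t(a_{\le t};m_t)\big].\tag{6}$$
Every integrand is nonnegative, and under (ii) they all vanish for $\alpha$. This proves sufficiency and the formula for the optimal value. Lemma 2 shows that $\alpha$ is an MPC rule.

Conversely, suppose that $\alpha$ is optimal on every tree. Fix $e\in\Xi$ and define the reference forecasts
$$e^s(z)=(z_1,\dots,z_s,e_{s+1},\dots,e_{T+1}).$$
For $t=1,\dots,T+1$, put
$$H_t(z)=S\big(e^1(z),\dots,e^{t-1}(z),z,\dots,z\big).$$
Set $H=H_{T+1}$ and $G_t=H_t-H_{t+1}$.

On a $t$-slice $Z$ the points $e^1,\dots,e^t$ are constant. Form $\phi$ using the history $e^1,\dots,e^{t-1}$. Then $G_t(z)=\phi_z(\delta_z)-\phi_{e^t}(\delta_z)$ on $Z$, so Lemma 3(a) gives
$$G_t(z)=\phi_z(Q)-\phi_{e^t}(Q)\qquad\text{whenever }\bar Q=z.\tag{7}$$
If $z=\sum_i\lambda_iz_i$ is a convex combination in $Z$, take $Q=\sum_i\lambda_i\delta_{z_i}$. Since $\phi_z(\delta_{z_i})\le\phi_{z_i}(\delta_{z_i})$ by (1), we obtain $G_t(z)\le\sum_i\lambda_iG_t(z_i)$. Thus $G_t$ is $t$-convex.

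On any tree, write $e^s=e^s(\xi)$, which is $\mathcal F_s$-measurable. Replacing the forecasts one at a time gives
$$S(m)-H(\xi)=\sum_{t=1}^T\Big[S(e^1,\dots,e^{t-1},m_t,\dots,m_{T+1})-S(e^1,\dots,e^t,m_{t+1},\dots,m_{T+1})\Big].\tag{8}$$
Given $\mathcal F_t$, the later forecasts have a continuation law with mean $m_t$. By (7), the $t$th term has conditional expectation $G_t(m_t)$.

So $\alpha$ earns the right side of (2). As $\alpha$ is optimal, (2) holds for every policy, and Lemma 4 gives (i). Expression (6) is then zero for $\alpha$ on every tree. By Lemma 2, every forecast path has positive probability on some tree, which gives (ii). ∎

### 3.3 Two consequences

One can try to improve an MPC rule by giving it deliberately biased forecasts, meaning adapted forecast paths that agree with the noise observed so far. Theorem 5 identifies when this never helps.

**Corollary 6.** *Biased forecasts fail to improve an MPC rule on every tree if and only if its regret in hindsight is a sum of Bregman divergences:*
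$$\max_aR(a,\xi)-S(m)=\sum_{t=1}^T\big[G_t(\xi)-G_t(m_t)-\langle g_t,\xi-m_t\rangle\big]\tag{9}$$
*on every forecast path. Here $G_t$ is $t$-convex, and $g_t=g_t(m_1,\dots,m_t)$ is a subgradient of $G_t$ at $m_t$ within its $t$-slice.*

*Proof.* Consider the problem whose period-$t$ decision is a reported forecast of the unobserved blocks, and whose reward is $S$. If truthful reporting is always optimal, Theorem 5 gives $S(m)=H(\xi)+\sum_tL_t(\xi)$, with $L_t$ supporting $G_t$ at $m_t$. On the constant path an MPC rule attains the deterministic optimum, so $\max_aR(a,\xi)=H(\xi)+\sum_tG_t(\xi)$. Subtraction gives (9).

Conversely, assume (9) and use adapted reports $\hat m_t$. The $t$th term has expectation
$$\mathbb E\big[G_t(\xi)-G_t(\hat m_t)-\langle g_t,m_t-\hat m_t\rangle\big]\ge\mathbb E\big[G_t(\xi)-G_t(m_t)\big],$$
with equality for truthful reports. ∎

The second consequence explains why quadratic functions appear when the noise is additive, even if the dynamics are nonlinear and the controls are constrained.

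**Corollary 7.** *Let $x_{s+1}=f_s(x_s,u_s)+\xi_{s+1}$, with each $\Xi_{s+1}=\mathbb R^n$, and let $-R$ be a sum of stage costs depending on states and controls. Suppose that $\alpha$ is optimal on every tree. Fix $t$ and $\xi_1,\dots,\xi_t$, and suppose that the values of $f_t(x_t,u_t)$ obtained by varying the forecasts form a set with nonempty interior. If the deterministic cost-to-go $V$ from period $t+1$ is continuous in the state, then it is a polynomial of degree at most two in the state.*

*Proof.* Take a forecast history that gives $y=f_t(x_t,u_t)$, and continue it with a constant forecast $z$. The reward is a constant minus $V(y+z_{t+1})$, where the later blocks of $z$ are held fixed. By Theorem 5 it is also
$$H(z)+\sum_{s>t}G_s(z)+\sum_{s\le t}L_s(a_{\le s};z).$$
Comparing two histories shows that $V(\cdot+d)-V(\cd), with $d=y-y'$, is affine. The vectors $d$ with this property form a group with nonempty interior, so every $d$ has it. A continuous function whose third differences all vanish is a polynomial of degree at most two. ∎

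## 4 Approximate certainty equivalence

We next show that MPC cannot be nearly optimal on all trees for a reason unrelated to Theorem 5. Let $\Xi^\circ$ be a product of nonempty open convex sets with $2\Xi^\circ-\Xi^\circ\subseteq\Xi$. For example, if $\Xi$ is a box, we can shrink it by a factor of three about its centre.

A *certificate with error $\Delta$* for $\alpha$ consists of functions $H,G_t,L_t$ on $\Xi^\circ$ as in Theorem 5(i), together with vectors $\gamma_t(m_1,\dots,m_t)$, such that
$$S(m)\ge H(\xi)+\sum_{t=1}^T\big[G_t(m_t)+\langle\gamma_t,m_{t+1}-m_t\rangle\big]-\Delta\tag{10}$$
on every forecast path in $\Xi^\circ$. These are deterministic inequalities. Taking expectations and using (6) shows that $\alpha$ then loses at most $\Delta$ on every tree with noise in $\Xi^\circ$.

**Theorem 8.** *Let $0\le R\le1$ and $0<\varepsilon\le1$. Suppose that a mean-based rule is within $\varepsilon$ of being conditionally optimal at every node of every tree with noise in $\Xi$. Then it has a certificate on $\Xi^\circ$ with error $32T\sqrt\varepsilon$. The exponent $1/2$ cannot be increased, even for $T=1$.*

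*Proof.* Put $\rho=10\sqrt\varepsilon$. Define $H$ and $G_t$ as in the proof of Theorem 5, with $e\in\Xi^\circ$. By Lemma 3(b), identity (7) holds on $\Xi^\circ$ with error at most $\rho$. Hence (8) gives
$$\Big|\mathbb E[S]-\mathbb E\Big[H(\xi)+\sum_tG_t(m_t)\Big]\Big|\le T\rho$$
on trees in $\Xi^\circ$.

The convexity argument now gives $G_t(z)\le\sum_i\lambda_iG_t(z_i)+\rho+\varepsilon$ for every finite convex combination in a slice. So the convex envelope $\tilde G_t$ of $G_t$, taken on each $t$-slice of $\Xi^\circ$, satisfies
$$G_t-\rho-\varepsilon\le\tilde G_t\le G_t.$$
Put $\tilde H=H+T(2\rho+\varepsilon)+\varepsilon$. Every policy satisfies (2) with $\tilde H$ and $\tilde G_t$, so Lemma 4 supplies the functions $L_t$. Moreover,
$$\mathbb E[S]\ge\mathbb E\Big[\tilde H(\xi)+\sum_t\tilde G_t(m_t)\Big]-\Delta,\qquad\Delta=3T\rho+(T+1)\varepsilon\le32T\sqrt\varepsilon.\tag{11}$$

To make (11) pathwise, fix $m_{\le t}$ and let $u_t(m_{\le t};z)$ be the infimum of
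$$\mathbb E_Q\Big[S-\tilde H(\xi)-\sum_{s>t}\tilde G_s(m_s)\Big]$$
over continuation laws $Q$ in $\Xi^\circ$ with mean $z$. This is finite and convex in $z$ on the $t$-slice of $m_t$. Let $\gamma_t$ be a subgradient at $m_t$. Then
$$\begin{aligned}
u_1(m_1;m_1)&\ge\tilde G_1(m_1)-\Delta,\\
u_t(m_{\le t};m_{t+1})&\ge u_t(m_{\le t};m_t)+\langle\gamma_t,m_{t+1}-m_t\rangle,\\
u_{t+1}(m_{\le t+1};m_{t+1})&\ge\tilde G_{t+1}(m_{t+1})+u_t(m_{\le t};m_{t+1}),\\
S(m)-\tilde H(\xi)&\ge u_T(m_{\le T};\xi).
\end{aligned}$$
The first inequality is (11). The last two follow by considering continuations whose next forecast is certain. Chaining them gives (10).

For sharpness, take $T=1$, let the only noise be $\xi=\xi_2\in(-3,3)$, and put $\Xi^\circ=(-1,1)$. For $0<\theta\le1/9$, let
$$R(a,\xi)=a(\xi+\theta\xi^2)-a^2/2,\qquad a\in[-4,4].$$
A rescaling independent of $\theta$ puts this reward in $[0,1]$. The optimal value is $\frac12(\mathbb E\xi+\theta\mathbb E\xi^2)^2$, and MPC loses $\frac12\theta^2\operatorname{Var}(\xi)^2=O(\theta^2)$.

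A certificate places the optimal value between $\mathbb EH(\xi)+G_1(\mathbb E\xi)-\Delta$ and $\mathbb EH(\xi)+G_1(\mathbb E\xi)$. Consider the four laws
$$\tfrac12\delta_{\pm1/2}+\tfrac14(\delta_{1/2}+\delta_{-1/2}),\qquad\tfrac12\delta_{\pm1/2}+\tfrac12\delta_0.$$
Take the difference between the two types of law, and then between the two signs. For $\mathbb EH(\xi)+G_1(\mathbb E\xi)$ the result is zero, while for the optimal value it is $\theta/16$. Hence $\Delta\ge\theta/32$. ∎

## 5 Inventory problems with independent prices

Restricting attention to independent noise can enlarge the class of problems in which MPC is optimal. For example, if $a$ is chosen before $\xi_2$ and $\xi_3$ are observed, MPC is optimal for the reward $a\xi_2\xi_3-a^2/2$ when they are independent, but not in general. The next two sections therefore do not follow from Theorem 5.

We first consider an inventory $x_t\in\mathbb R^n$, a discount factor $\beta\in(0,1)$, and the problem
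$$\max\ \mathbb E\Big[\sum_{t\ge1}\beta^{t-1}\big(\langle P_t,x_{t-1}-x_t\rangle-C(x_{t-1},x_t)\big)\Big].$$
The prices $P_t$ are independent with a common finitely supported law $\nu$ on $\mathbb R^n$. Negative prices are allowed, and $P_t$ is observed before $x_t$ is chosen. Write $Y(x)=\{y:C(x,y)<\infty\}$.

**Assumption 1.** The set $X\subset\mathbb R^n$ is compact and convex, with nonempty interior. The function $C$ is closed and convex, is bounded on its domain, and has domain contained in $X\times X$. For each $x\in X$ the set $Y(x)$ is nonempty. Any function on $X$ that is constant on every $Y(x)$ is constant.

The last condition says that the inventory levels are connected by feasible trades. The problem of [8] satisfies Assumption 1 with $X=[0,x_0]$ and $Y(x)=[0,x]$.

The value function is the unique bounded solution of
$$W_\nu(x)=\mathbb E_\nu[v_\nu(x,P)],\qquad v_\nu(x,p)=\max_y\{\langle p,x-y\rangle-C(x,y)+\beta W_\nu(y)\}.\tag{12}$$
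It is concave and upper semicontinuous, because the contraction in (12) preserves these properties. We say that two laws *share a policy* if (12) has a common maximizer for every $x\in X$ and $p\in\mathbb R^n$. SAA uses the empirical law of a sample, and MPC uses the point mass at its average.

**Theorem 9.** *Under Assumption 1, the following are equivalent.*

*(a) Every finitely supported law shares a policy with the point mass at its mean.*

*(b) For some $N\ge3$, the laws used by SAA and MPC share a policy for every sample of size $N$.*

*(c) For some $k$, any two finitely supported laws with the same moments up to order $k$ share a policy.*

*(d) There are a matrix $F$, a vector $c$, a closed convex function $\kappa$ and a bounded function $h$ on $X$ such that $Y(x)=Fx+\operatorname{dom}\kappa$ and*
$$C(x,y)=\kappa(y-Fx)+\langle c,x\rangle+\beta h(y)-h(x),\qquad x\in X,\ y\in Y(x).$$

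The terms in $h$ telescope, as in potential-based reward shaping [12]. So (d) says that the decisions $x_t-Fx_{t-1}$ in different periods do not interact.

*Proof.* Assume (d). Since $F(X-X)\subseteq X-X$, the spectral radius of $F$ is at most one. For a law with mean $\mu$, we can therefore solve
$$(I-\beta F^\top)\lambda=(I-F^\top)\mu-c.$$
Substitute $W=h+\langle\lambda,\cdot\rangle+\gamma$ and $y=Fx+z$ in (12). The maximand becomes
$$h(x)+\langle(I-F^\top)p-c+\beta F^\top\lambda,x\rangle+\langle\beta\lambda-p,z\rangle-\kappa(z)+\beta\gamma.$$
Thus $W$ solves (12) for a suitable constant $\gamma$. The set of maximizers depends on the law only through $\mu$, which gives (a), (b) and (c). Clearly (a) implies (b), so it remains to derive (d) from (b) and from (c).

Suppose that $\nu$ and $\nu'$ share a policy. Put $f_x=C(x,\cdot)-\beta W_\nu$, with value $+\infty$ outside $Y(x)$, and define $f'_x$ using $\nu'$. The maximizers in (12) are the subgradients of the conjugate $f_x^*$ at $-p$. So the finite convex functions $f_x^*$ and $(f'_x)^*$ have a common subgradient everywhere, and they differ by a constant.

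Conjugating shows that $W_\nu-W_{\nu'}$ is constant on $Y(x)$, and hence on $X$. It follows that $v_\nu-v_{\nu'}$ is constant. Fix $x_*\in X$ and put $d_x(p)=v_\nu(x,p)-v_\nu(x_*,p)$. Then
$$\mathbb E_\nu[d_x(P)]=\mathbb E_{\nu'}[d_x(P)].\tag{13}$$
The function $d_x$ is Lipschitz because $X$ is bounded. We claim that it is affine, for a suitable $\nu$ not depending on $x$.

Under (b), take $\nu=\delta_0$, and let $\nu'$ be the empirical law of $(p,p',-p-p',0,\dots,0)$. Equation (13) says that $\tilde d=d_x-d_x(0)$ satisfies
$$\tilde d(p)+\tilde d(p')+\tilde d(-p-p')=0.$$
Thus $\tilde d$ is additive and continuous, and hence linear.

Under (c), choose points $p_i$ at which interpolation by polynomials of degree at most $k$ is uniquely solvable. Let $\lambda_i$ be the Lagrange polynomials, and let $\nu$ be uniform on these points. For any $p$ and small $s>0$,
$$\nu'=\nu+s\Big(\delta_p-\sum_i\lambda_i(p)\delta_{p_i}\Big)\tag{14}$$
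is a probability law with the same moments as $\nu$ up to order $k$. Equation (13) gives $d_x(p)=\sum_i\lambda_i(p)d_x(p_i)$. So $d_x$ is a Lipschitz polynomial, and hence affine.

In both cases,
$$v_\nu(x,p)=v_\nu(x_*,p)+a(x)+\langle p,b(x)\rangle.\tag{15}$$
This is concave in $x$ for every $p$. Replace $p$ by $\pm sp$, divide by $s$ and let $s\to\infty$. We find that $\langle p,b(\cdot)\rangle$ is both concave and convex. Thus $b$ is affine, and we may write $x-b(x)=Fx+f_0$.

Since $v_\nu(x,p)=\langle p,x\rangle+f_x^*(-p)$, equation (15) takes the form
$$f_x^*(s)=a(x)+\langle s,Fx\rangle+\vartheta(s),$$
with $\vartheta$ finite and convex. Conjugating gives
$$C(x,y)-\beta W_\nu(y)=\vartheta^*(y-Fx)-a(x).$$
Finally, taking expectations in (15) shows that $W_\nu-a$ is affine. This proves (d), with $h=W_\nu$ and $\kappa$ equal to $\vartheta^*$ plus a constant. ∎

In particular, if the sets $Y(x)$ are not translates of one another, then no finite number of moments determines an optimal policy for all price laws. This applies to the problem of [8] when $x_0>0$. It also applies to a store with unit capacity and a trading limit $\ell\in(0,1)$ in each direction, whatever its convex costs. For such problems, adding higher moments to the first-moment description in [8] cannot give a method that is exact for all laws.

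## 6 Linear systems with independent disturbances

We finish with the classical setting:
$$\min\ \mathbb E\Big[\sum_{t\ge0}\beta^t\big(q(x_t)+r(u_t)\big)\Big],\qquad x_{t+1}=Ax_t+Bu_t+w_t.$$
Here $\beta\in(0,1)$, and the $w_t$ are independent with a common finitely supported law $\nu$ on $\mathbb R^n$. The control $u_t$ is unconstrained and is chosen before $w_t$ is observed.

**Assumption 2.** The matrix $A$ is invertible, $B$ has full column rank, and $(A,B)$ is controllable. The costs $q$ and $r$ are nonnegative, convex and bounded by a polynomial. Moreover, $q(x)\to\infty$ as $|x|\to\infty$, while $r$ is strictly convex and differentiable with $r(u)/|u|\to\infty$ as $|u|\to\infty$.

Write $\mathcal T_\nu f(x)=\mathbb E_\nu[f(x+w)]$. The optimal value $V_\nu$ is convex. A linear feedback that makes the closed-loop matrix nilpotent shows that $V_\nu$ has polynomial growth, and that this growth is at most quadratic if the same is true of $q$ and $r$.

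For nonnegative costs the optimal value satisfies Bellman's equation, and a stationary policy is optimal exactly when it attains the minimum [5]. Thus
$$V_\nu(x)=q(x)+\min_u\{r(u)+\beta\mathcal T_\nu V_\nu(Ax+Bu)\},\tag{16}$$
and the optimal policy $\pi_\nu(x)$ is the unique minimizer.

### 6.1 Laws with the same optimal policy

**Lemma 10.** *If $\pi_\nu=\pi_{\nu_0}$, then $D_\nu=\mathcal T_\nu V_\nu-\mathcal T_{\nu_0}V_{\nu_0}$ satisfies*
$$D_\nu(x+Bu)=D_\nu(x),\qquad D_\nu=(\mathcal T_\nu-\mathcal T_{\nu_0})V_{\nu_0}+\beta\mathcal T_\nu(D_\nu\circ A).\tag{17}$$

*Proof.* Let $z$ be a point at which both $\mathcal T_\nu V_\nu$ and $\mathcal T_{\nu_0}V_{\nu_0}$ are differentiable. Since $r$ is superlinear, there is a $u$ with
$$\nabla r(u)=-\beta B^\top\nabla\mathcal T_{\nu_0}V_{\nu_0}(z).$$
Then $u=\pi_{\nu_0}(x)$ at $x=A^{-1}(z-Bu)$. As $u$ is also optimal there under $\nu$, we get $B^\top\nabla D_\nu(z)=0$. This holds almost everywhere and $D_\nu$ is locally Lipschitz, which proves the first identity.

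Subtracting the two equations (16) now gives $V_\nu-V_{\nu_0}=\beta D_\nu\circ A$. Apply $\mathcal T_\nu$ to obtain the second identity. ∎

Let $\varphi_\nu(\omega)=\mathbb E_\nu[e^{i\langle\omega,w\rangle}]$. Call a family $\mathcal N$ of laws *rich for $\nu_0$* if, for every finite list of nonzero vectors $\omega_0,\dots,\omega_{\ell-1}$, the functions
$$c_j(\nu)=(\varphi_\nu-\varphi_{\nu_0})(\omega_j)\prod_{i<j}\varphi_\nu(\omega_i),\qquad j=0,\dots,\ell-1,\tag{18}$$
are linearly independent on $\mathcal N$.

**Lemma 11.** *If $\pi_\nu=\pi_{\nu_0}$ for every $\nu$ in a rich family, then $V=V_{\nu_0}$ and all the functions $D_\nu$ are polynomials.*

*Proof.* These functions have polynomial growth, so their Fourier transforms are tempered distributions. It suffices to show that the transforms are supported at the origin. By (17), $\widehat{D_\nu}$ is supported in $\ker B^\top$.

For a frequency $\omega$, put $\omega_j=(A^{-\top})^j\omega$. Iterating the second identity in (17) gives
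$$\widehat{D_\nu}=\sum_{j<\ell}\beta^jc_j(\nu)\,\widehat{V\circ A^j}+\beta^\ell\prod_{i<\ell}\varphi_\nu(\omega_i)\,\widehat{D_\nu\circ A^\ell},\tag{19}$$
where the multipliers are regarded as smooth functions of $\omega$.

Fix $\zeta\ne0$. By controllability, there is a $j_0\ge0$ such that $\omega=(A^\top)^{j_0}\zeta$ satisfies $B^\top\omega\ne0$. By controllability and invertibility, there is an $\ell>j_0$ with $B^\top\omega_\ell\ne0$. Near this $\omega$, both the left side and the last term of (19) vanish.

Richness gives $\ell$ laws for which the matrix $(c_j(\nu))$ is invertible at $\omega$. Its inverse is smooth in a neighbourhood of $\omega$. Hence each $\widehat{V\circ A^j}$ with $j<\ell$ vanishes near $\omega$. Taking $j=j_0$ shows that $\widehat V$ vanishes near $\omega_{j_0}=\zeta$. Thus $V$ is a polynomial.

Now fix any $\omega\ne0$, and choose $\ell\ge1$ with $B^\top\omega_\ell\ne0$. The whole right side of (19) vanishes near $\omega$, so $\widehat{D_\nu}$ does too. ∎

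### 6.2 The converse theorem

**Theorem 12.** *Under Assumption 2, the following are equivalent.*

*(a) For every finitely supported law, MPC with the mean forecast is optimal from every state.*

*(b) For some $N\ge2$, the SAA and MPC policies coincide for every sample of size $N$.*

*(c) The costs $q$ and $r$ are quadratic polynomials.*

*If $q$ and $r$ grow at most quadratically, these are also equivalent to:*

*(d) For some $k$, the policy $\pi_\nu$ depends only on the moments of $\nu$ up to order $k$.*

*Proof.* That (c) implies (a) is the classical certainty equivalence theorem, and (a) implies (b) and (d). We prove the two remaining implications in three steps.

*Step 1: under (b), $V_{\delta_\mu}$ has degree at most two for every $\mu$.* Put $\nu_0=\delta_\mu$ and $V=V_{\nu_0}$. Consider the empirical laws of the samples $(\mu+v,\mu-v,\mu,\dots,\mu)$. They all have the policy $\pi_{\nu_0}$, and
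$$\varphi_\nu(\omega)=e^{i\langle\omega,\mu\rangle}\Big(1-\frac2N+\frac2N\cos\langle\omega,v\rangle\Big).$$
Given nonzero vectors $\omega_i$, take $v=sv_0$ with every $\langle\omega_i,v_0\rangle\ne0$. As a function of $s$, $c_j$ is a trigonometric sum with largest frequency $\sum_{i\le j}|\langle\omega_i,v_0\rangle|$. These frequencies increase strictly with $j$, so the family is rich. By Lemma 11, $V$ and $D_\nu$ are polynomials.

Suppose that $V$ has degree $d\ge3$. Its leading homogeneous part $V_d$ is convex, being the limit of $s^{-d}V(sx)$. Choose $v$ with $\partial_v^2V_d\not\equiv0$, and let $\nu$ be the corresponding law. Then $J=(\mathcal T_\nu-\mathcal T_{\nu_0})V$ has degree $d-2$, with leading part $N^{-1}\partial_v^2V_d\ge0$.

By (17), $D_\nu$ has some degree $e\ge d-2\ge1$. Its leading part $E$ is invariant along the range of $B$. Taking terms of degree $e$ in (17) gives
$$E(x)-\beta E(Ax)\ge0,$$
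since this difference is the leading part of $J$ when $e=d-2$, and is zero otherwise. Consequently
$$E(x_j)\ge\beta E(x_{j+1})\qquad\text{whenever }x_{j+1}=Ax_j+Bu_j.$$
Every $x$ can be steered to the origin, and $E(0)=0$, so $E(x)\ge0$. Every $x$ can also be reached from the origin, so $E(x)\le0$. Hence $E\equiv0$, a contradiction.

*Step 2: the corresponding conclusion under (d).* Choose the interpolation points in (14) to have average zero, and translate them by $\mu$. Let $\nu_0$ be uniform on the translated points, and consider the laws (14) formed from $\nu_0$. They all have the policy $\pi_{\nu_0}$, and
$$\varphi_{\nu'}=\varphi_{\nu_0}+s\chi_p,\qquad\chi_p(\omega)=e^{i\langle\omega,p\rangle}-\sum_l\lambda_l(p)e^{i\langle\omega,p_l\rangle}.$$
For $\omega\ne0$, the function $p\mapsto\chi_p(\omega)$ is analytic and not identically zero. So we can choose $p$ with $\chi_p(\omega_i)\ne0$ for every vector in a given finite list. Then $c_j$ is a polynomial in $s$ of degree exactly $j+1$, and the family is rich. By Lemma 11 and the quadratic growth bound, $V_{\nu_0}$ is a polynomial of degree at most two.

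*Step 3: recovering the costs.* In either case we have a law with mean zero whose translate by $\mu$ has a value function of the form
$$V(x,\mu)=\tfrac12x^\top\Pi_\mu x+\langle p_\mu,x\rangle+c_\mu.$$
This function is jointly convex in $(x,\mu)$, because the dynamics are affine in the initial state, the translation and the controls.

Given $\mu,\mu'$ and $\lambda\in(0,1)$, choose $\mu''$ with $\mu=(1-\lambda)\mu'+\lambda\mu''$. Then
$$V(x,\mu)\le(1-\lambda)V\big(x/(1-\lambda),\mu'\big)+\lambda V(0,\mu'').$$
Letting $|x|\to\infty$ and then $\lambda\to0$ gives $\Pi_\mu\preceq\Pi_{\mu'}$. By symmetry, $\Pi_\mu=\Pi$ is constant. It is positive definite because $V\ge q$. Since $\langle p_\mu,x\rangle+c_\mu$ is convex in $\mu$ for every $x$, the map $\mu\mapsto p_\mu$ is affine.

Define
$$M(z)=\min_u\Big\{r(u)+\tfrac\beta2(z+Bu)^\top\Pi(z+Bu)\Big\},\qquad\sigma(\mu)=\mu+\Pi^{-1}p_\mu.$$
Completing the square in (16) gives
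$$V(x,\mu)=q(x)+M\big(Ax+\sigma(\mu)\big)+\text{a function of }\mu.\tag{20}$$
If $\sigma(\mu)=\sigma(\mu')$, then (20) gives $p_\mu=p_{\mu'}$, and so $\mu=\mu'$. The affine map $\sigma$ is therefore a bijection.

Subtracting (20) at two values of $\mu$ shows that $M(\cdot+s)-M(\cdot+s')$ is affine for all $s,s'$. Thus $M$ has degree at most two, and by (20) so does $q$.

Finally, the minimizer $u(z)$ in the definition of $M$ satisfies
$$\nabla M(z)=\beta\Pi\big(z+Bu(z)\big),\qquad\nabla r(u(z))=-B^\top\nabla M(z).$$
The first equation shows that $u(\cdot)$ is affine, because $B$ has full column rank. It is also onto, because for any $u$ the equation $\beta B^\top\Pi(z+Bu)=-\nabla r(u)$ can be solved for $z$. Composing the second equation with an affine right inverse of $u(\cdot)$ shows that $\nabla r$ is affine. This proves (c). ∎

Neither controllability nor invertibility can be dropped. A coordinate that evolves independently of the controls can carry an arbitrary cost without affecting the policy. If $A=0$, $B=I$ and $q$ is quadratic, then MPC is optimal for every $r$ allowed by Assumption 2.

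## 7 Conclusions

Over a finite horizon, MPC is optimal on all finite scenario trees exactly when the problem separates into one-period choices of affine contracts from menus that earlier decisions cannot change. For bounded rewards, near-optimality at every node forces an approximate version of this structure on a smaller noise set.

With independent, identically distributed noise, agreement with SAA at a single sample size already forces an explicit structure in the two models studied here. Under Assumption 1 the inventory decisions must decouple after a linear change of variables. Under Assumption 2 the costs of a linear system must be quadratic.

These results identify when the choice between MPC and SAA is immaterial. They do not rank the two methods out of sample when they differ. We also leave open whether the quadratic growth condition is needed for statement (d) of Theorem 12.
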